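\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{prop}{\bfseries Proposition}
\newtheorem{theorem}{\bfseries Theorem}

\begin{document}

\title{\LARGE \bf Exact Quantized Average Consensus on Digraphs in $O(n^{3/2})$\\ Unicast Steps Using Identifiers or Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact averaging of integers on an unknown, static, strongly connected digraph with $n$ synchronous nodes, each of which may send one message to one out-neighbor per step. Rikos and Hadjicostis stated a bound of $n^5$ steps for this problem. We show that their algorithm can in fact need more than $2^{n-2}$ steps, and that every fixed transmission schedule needs $\Omega(n^2)$. We then give a deterministic algorithm that stops with the exact average after $O(n^{3/2})$ steps. It uses messages of logarithmic length, distinct identifiers and polynomial memory, and no knowledge of the network size. With messages $b$ times longer it takes $O(n+n^{3/2}/\sqrt b)$ steps, which is optimal for $b\ge n$. Without identifiers, a randomized version that does not stop converges with probability one within the same expected time. Finally, we prove that deterministic anonymous algorithms need $\Omega(n^{3/2})$ steps, even with unbounded messages and memory.
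\end{abstract}

\section{INTRODUCTION}

Many coordination tasks in sensor networks and teams of vehicles reduce to \emph{consensus}: agents that talk only to their neighbors must settle on a common value. In \emph{average consensus}, this value is the mean of their initial values. Digital links carry finitely many bits, which has led to the study of quantized versions of the problem \cite{KBS,CI}.

Rikos and Hadjicostis \cite{RH} proposed to compute the exact average on a strongly connected digraph by passing and summing integer masses. In their algorithms a node transmits to at most one out-neighbor per step, a restriction we call \emph{unicast}. Their randomized algorithm converges with probability one. For their deterministic algorithm, Proposition~3 of \cite{RH} states a bound of $n^5$ steps. That algorithm is treated further in \cite{RH2}, and the bound $nm^2$, with $m$ the number of edges, is quoted for it in \cite{RCJH}. A variant that also uses broadcasts appears in \cite{RHJ}.

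Faster methods are known when a node can reach all its out-neighbors at once. With identifiers, pipelined flooding delivers all values in $O(n)$ rounds \cite{Topkis}. See also \cite{KO} for aggregation with short messages, \cite{Vig} for anonymous nodes with long messages, and \cite{Radio} for nearly linear gossiping in directed radio networks. Under unicast, one such round costs up to $n-1$ steps, so flooding gives $O(n^2)$ steps. The fast gossip algorithms of \cite{Hae,DMP} contact one neighbor at a time, but need bidirectional links. We know of no subquadratic unicast bound for unknown digraphs, even with identifiers and randomization. The difficulty is that a node has no time to try all its links, and receives no direct reply telling it which of them matter.

In this paper we prove the following, for synchronous nodes on a static, strongly connected digraph.
\begin{itemize}
\item The polynomial bounds stated for the deterministic algorithm of \cite{RH} do not hold on general digraphs (Proposition~\ref{p:exp}).
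\item With distinct identifiers, the exact average can be computed deterministically, with termination, in $O(n^{3/2})$ unicast steps using messages of logarithmic length. Longer messages reduce this to the optimal $O(n)$ (Theorem~\ref{t:main}).
\item Anonymous nodes with random bits converge within the same expected time, without termination (Theorem~\ref{t:rand}).
\item With neither identifiers nor random bits, $\Omega(n^{3/2})$ steps are necessary for every message length (Theorem~\ref{t:low}).
\end{itemize}
Unlike those of \cite{RH}, our algorithms follow a step counter and use polynomial memory. Identifiers are mentioned in \cite{RH} as a means of addressing out-neighbors, but the algorithms there do not depend on them. We do not obtain a subquadratic algorithm that is both deterministic and anonymous.

Several ingredients are classical. Merging clusters of growing size goes back to Bor\r{u}vka and to \cite{GHS}. Clusters with an inward and an outward tree are used on unidirectional networks in \cite{GA}, and directed cycles are merged in logarithmically many phases by Lov\'asz's method (see \cite{FO}). Pipelining \cite{Topkis}, greedy partitioning of a tree, the separate treatment of low and high degrees \cite{ACIM}, and indistinguishability arguments \cite{Ang} are also standard. What we add is a search that finds a way out of a cluster in subquadratic unicast time, and the construction behind the lower bound.

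\section{PRELIMINARIES}

The network is a static, strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ edges, without self-edges or parallel edges. Node $u$ has out-degree $\mathcal D_u^+$. Its outgoing edges are numbered $1,\dots,\mathcal D_u^+$ in an arbitrary way, and these numbers are its \emph{ports}. If port $p$ of $u$ leads to $v$, we write the edge as $(u,p,v)$ and call $u$ its \emph{tail} and $v$ its \emph{head}.

All nodes start at step $k=0$. In each step a node may send one message through one port. At the end of the step it receives the multiset of messages sent to it. As in \cite{RH}, any number of messages may arrive together. Initially a node $u$ knows its out-degree and its value $y_u[0]\in\mathbb Z$. In a network \emph{with identifiers} it also knows its own identifier. Identifiers are distinct positive integers bounded by a polynomial in $n$, and we identify a node with its identifier. A network without identifiers is \emph{anonymous}. Nodes know neither a bound on $n$ nor where their ports lead.

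Let $Y=1+\max_u|y_u[0]|$. A \emph{record} is a tuple of $O(1)$ integers of $O(\log(nY))$ bits. A message consists of a header record, which includes its type, and at most $b$ further records. The integer $b\ge1$ is known to all nodes. For $b=1$, messages have the same order of length as in \cite{RH}.

A node \emph{pipelines} records to an out-neighbor if, in every step, it sends $b$ distinct records that it holds and has not yet sent, or all of them if there are fewer. We include the standard analysis \cite{Topkis}.

\begin{prop}\label{p:pipe}
Suppose that $v_i$ pipelines to $v_{i+1}$ for $0\le i<\ell$, and that $v_{\ell-1}$ never holds more than $\kappa$ distinct records, counting those already sent. Then every record initially at $v_0$ reaches $v_\ell$ within $\ell+\kappa/b$ steps.
\end{prop}

\begin{proof}
Fix such a record $x$ and count steps from $1$. We show by induction on $i+t$ that, by the end of step $i+t$, node $v_i$ has sent either $x$ or at least $bt$ records. This is trivial for $t=0$. Let $t\ge1$ and suppose that $v_i$ has not sent $x$ by then. It sent at least $b(t-1)$ records before step $i+t$. If it held $x$ at the start of that step, it sent $b$ more. Otherwise $i\ge1$ and $v_{i-1}$ had not sent $x$ by the end of step $i-1+t$, so $v_i$ held at least $bt$ records. In both cases its total reaches $bt$. Now take $i=\ell-1$ and $t=\lfloor\kappa/b\rfloor+1$.
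\end{proof}

\section{PROBLEM FORMULATION}

Each node $u$ keeps integers $y_u^s$ and $z_u^s$, initially $y_u[0]$ and $1$. Its output at the start of step $k$ is $q_u^s[k]=y_u^s[k]/z_u^s[k]$. The target is
\[
q=S/n,\qquad S=\sum_{u\in\mathcal V}y_u[0].
\]
The \emph{convergence time} is the least $k_0$ such that $q_u^s[k]=q$ for all $u$ and all $k\ge k_0$. We seek to minimize it in the worst case over digraphs, port numberings and initial values.

\section{ROUND-ROBIN MASS SUMMATION}

We recall Algorithm~2 of \cite{RH}. Node $u$ starts with the mass $(y,z)=(y_u[0],1)$ and sends it at once through its first port. Afterwards it adds all received masses to the mass it holds. Whenever $(z,y)\ge(z_u^s,y_u^s)$ in lexicographic order, it copies the mass into its state and sends the whole mass through its next port in cyclic order.

The next example is the digraph commonly used to show that directed random walks can be slow.

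\begin{prop}\label{p:exp}
For every $n\ge3$ there is a strongly connected digraph with $2n-2$ edges, with a port numbering and initial values in $\{0,1\}$, on which this algorithm has convergence time greater than $2^{n-2}$.
\end{prop}

\begin{proof}
Take the edges $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i\ge2$. Edges into $v_1$ have port $1$. Give $v_1$ the value $1$ and the other nodes the value $0$, so that $q=1/n$.

For $i\ge2$, the only in-neighbor of $v_i$ is $v_{i-1}$. By induction on $i$, the first message that $v_i$ receives is $(1,1)$. Indeed, this mass passes the test, and for $i<n$ it leaves as the second transmission of $v_i$, which goes to $v_{i+1}$. Thus the output of $v_n$ is $0$ or $1$ until it receives a second message.

Let $a_i$ be the number of messages received by $v_i$ in the first $k$ steps. Apart from its initial transmission, a node transmits only in response to a reception. For $2\le i<n$, only the even-numbered transmissions of $v_i$ go to $v_{i+1}$. Hence $2a_{i+1}\le1+a_i$, that is, $a_i-1\ge2(a_{i+1}-1)$. If $a_n\ge2$, then $k\ge a_2\ge2^{n-2}+1$.
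\end{proof}

\begin{remark}
For $n\ge26$, this exceeds both $n^5$ and $nm^2$. A polynomial bound therefore requires a different algorithm.
\end{remark}

\section{DETERMINISTIC QUANTIZED AVERAGING ALGORITHM}

In this section the nodes have identifiers. Each node $v$ keeps a \emph{selected port}, whose head we denote by $f(v)$. The nodes $w$ with $f(w)=v$ are the \emph{children} of $v$. A \emph{cluster} is a weakly connected component of the digraph with edges $v\to f(v)$. It has at least two nodes and exactly one cycle, which all its nodes reach by following $f$.

A leader on the cycle can hear from its whole cluster, but at first it cannot answer. It will gradually build routes to other members until it finds an edge leaving the cluster. The cluster is then redirected through that edge.

Time is divided into \emph{epochs} $N=2,4,8,\dots$, where $N$ is a guess for $n$. Epoch $N$ consists of \emph{phases} $M=2,4,\dots,N$. In phase $(N,M)$, a cluster is \emph{small} if it has at most $M$ nodes, and we put
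\[
\beta=\sqrt{N/b},\quad \sigma=\lceil M/\beta\rceil,\quad \delta_u=\min\{\mathcal D_u^+,M\}.
\]
These choices give
\begin{equation}\label{e:par}
M^2/\sigma\le M\beta,\qquad(\sigma-1)N/b\le M\beta .
\end{equation}

\noindent\textbf{Initialization:} At the start of each epoch, every node selects port $1$.

A phase has five parts. Each has a fixed duration that depends only on $N$, $M$ and $b$, and unsent messages are dropped when it ends. Only the selected ports are carried over to the next phase.

\noindent\textbf{Part 1. Announcing} ($M+2$ steps). Each node $u$ sends $(u,p)$ through port $p$, for $p=1,\dots,\delta_u$. The receiver $v$ forms the \emph{edge record} $(u,p,v)$. If it obtains more than $N$ edge records, it keeps only $N$ of them. Next, every node sends a signal through its selected port, so that each node learns its number of children. Finally, $v$ sends to $f(v)$ its identifier, its number of children, its selected port, $\delta_v$ and $y_v[0]$. Node $f(v)$ appends its own identifier to form the \emph{node record} of $v$.

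\noindent\textbf{Part 2. Electing} ($2M$ steps). Every node pipelines node records along $f$. A node $r$ then examines the set $K$ of nodes whose records it holds. It becomes a \emph{leader} if $|K|\le M$, the set $K$ contains $r$ as well as $f(v)$ and all children of every $v\in K$, and $r$ is the smallest node on the cycle of $K$. Deleting the edge $r\to f(r)$ turns $K$ into the \emph{in-tree} of $r$.

\noindent\textbf{Part 3. Collecting} ($2M+\lceil M\beta\rceil$ steps). The first $M$ steps choose the \emph{collectors}. A leader $r$ is a collector and immediately sends $0$ to $f(r)$. Any other node $v$ waits for a number from each child, and lets $s_v$ be one plus their sum. If $s_v\ge\sigma$, it becomes a collector and sends $0$ to $f(v)$. Otherwise it sends $s_v$. The \emph{collector of} $v$ is the first collector in the sequence $v,f(v),f(f(v)),\dots$ In the remaining steps, non-collectors pipeline edge records along $f$, and collectors store them together with their own.

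\noindent\textbf{Part 4. Searching} ($\lceil CM(1+\beta)\rceil$ steps, with the absolute constant $C$ of Proposition~\ref{p:time}). Each leader $r$ grows a set $R\subseteq K$, initially $\{r\}$, spanned by an \emph{out-tree} rooted at $r$. Every node of the out-tree stores the port leading towards each of its descendants. The leader emits at most one addressed message per step, and other nodes forward it immediately. A message emitted in step $t$ leaves depth $i$ in step $t+i$. Messages therefore never compete or overtake each other, and any $j$ of them are delivered within $j+M$ steps.

The leader performs the following four operations, one at a time. Every request that needs a reply names a common step $t_0$, later than the delivery of all requests of the operation, at which replies may begin.

\emph{Attach.} Given an edge $(u,p,v)$ with $u\in R$ and $v\in K\setminus R$, the leader sends it to $u$. Each node on the way, including $r$, stores the port it uses as its port towards $v$, and $u$ stores $p$. This adds $v$ to $R$. Using the node records, the leader then adds $f(v),f(f(v)),\dots$ in the same way, until it meets a node of $R$. Thus \emph{$R$ always contains the collector of each of its nodes}. Any sequence of attachments takes at most $2M$ steps.

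\emph{Count.} Assume that the collectors in $R$ know $K$ and $R$. For every $u\in K$, the leader obtains the number $a_u$ of records with tail $u$ stored at these collectors, and the number $\ell_u$ of those records whose head is outside $R$. To do so, it tells each collector in $R$ its depth $h$ in the in-tree. The collector contributes its two counts for the $i$th smallest node of $K$ in step $t_0+M-h+i$. In each step, a non-leader sends along $f$ the sum of its own contribution, if any, and the pairs received in the previous step. All contributions for the $i$th node reach the leader in step $t_0+M-1+i$, and the leader adds its own. The operation takes $O(M)$ steps.

\emph{Fetch.} The leader sends a list of tails to collectors in $R$. It asks either for all stored records with these tails, or only for those with head outside $R$. The non-leaders of $K$ pipeline the requested records along $f$. If the leader knows that there are at most $\kappa$ of them, it waits $M+\lceil\kappa/b\rceil$ steps after $t_0$, which suffices by Proposition~\ref{p:pipe}.

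\emph{Probe.} To examine port $p$ of a node $u\in R$, the leader sends the identifiers of all nodes of $K$ to $u$, one per step, and $u$ relays each through port $p$. A node that hears \emph{its own} identifier answers, and the answer is forwarded along $f$. All other relayed identifiers are ignored. In $O(M)$ steps the leader either learns the head of the port or, from the absence of an answer, learns that the head is outside $K$. Nodes outside $K$ never react, so different clusters do not interfere.

The leader also keeps a set $F\subseteq K$ of \emph{resolved} nodes and a set $H$ of edge records, both initially empty. It repeats the stage in Algorithm~\ref{a:search} until it has an outcome or the time for Part~4 expires.

\begin{algorithm}[t]
\caption{One Stage of the Leader's Search}\label{a:search}
1) Let $Z$ be the set of collectors now in $R$. Send to each of them the entries of the lists $K$ and $R$ that it has not yet been sent. Perform a count.\\
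2) Let $U=\{u\in K\setminus F: a_u=\delta_u,\ \ell_u\le\sigma\}$. Fetch from $Z$ the records with tail in $U$ and head outside $R$; there are at most $\sigma|U|$. Add them to $H$, and add $U$ to $F$.\\
3) While some record of $H$ has its tail in $R$ and its head outside $R$, attach that head.\\
4) If $R\subseteq F$, stop with outcome \emph{complete}.\\
5) Otherwise take the smallest $u\in R\setminus F$. Fetch from $Z$ all records with tail $u$; there are at most $M$. Attach those heads that are not yet in $R$.\\
6) If $a_u<\delta_u$, probe the first port $p\le\delta_u$ of $u$ for which no record was fetched. If there is no answer, stop with outcome \emph{exit} $(u,p)$. Otherwise attach the head, unless it is in $R$ already.
\end{algorithm}

\noindent\textbf{Part 5. Closing} ($2M$ steps). After the outcome \emph{complete}, the leader sends $\big(\sum_{v\in K}y_v[0],|K|\big)$ to every node of $R$. These nodes store the pair as $(y^s,z^s)$ and halt at the end of the phase. After the outcome \emph{exit} $(u,p)$, the leader sends a message to $u$. Every node that transmits it selects the port it used, and $u$ selects $p$. If there is no outcome, nothing changes.

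\begin{example}
Let $b=1$ and $v_1<v_2<v_3<v_4$, with values $6,1,4,2$. Port $1$ gives the edges $v_1\leftrightarrow v_2$ and $v_3\leftrightarrow v_4$, and port $2$ gives $v_2\to v_3$ and $v_4\to v_1$. In phase $(4,2)$, the leaders are $v_1$ and $v_3$. Leader $v_1$ probes its only port and attaches $v_2$. It then probes port $2$ of $v_2$. Node $v_3$ hears only the identifiers $v_1$ and $v_2$ and stays silent, so this port is an exit. The other cluster behaves in the same way, and the new selected edges form the cycle $v_1v_2v_3v_4$. In phase $(4,4)$, the first probe by $v_1$ attaches $v_2$, and with it $v_3$ and $v_4$. After the next count every node is resolved, and all nodes halt with $13/4$.
\end{example}

We now analyze a phase, and then bound the total time.

\begin{prop}\label{p:setup}
In every phase, each small cluster has exactly one leader, whose set $K$ is that cluster. Other clusters have no leader. A small cluster has at most $M/\sigma$ collectors besides its leader. After Part~3, each edge record kept by a node $v$ of a small cluster is stored at the collector of $v$ and at no other collector. If $N\ge n$, no edge record is discarded in Part~1.
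\end{prop}

\begin{proof}
Node records never leave their cluster. A nonempty subset of a cluster that is closed under $f$ and under taking children is the whole cluster. So only the smallest node on the cycle of a small cluster can become a leader. That node receives all of the at most $M$ node records within $2M$ steps, by Proposition~\ref{p:pipe}.

A non-leader has height $h\le M-2$ in the in-tree, and by induction it sends its number by step $h+2$ of Part~3. The number $s_v$ counts the nodes, including $v$, whose path along $f$ reaches $v$ without passing an earlier collector. Hence each collector other than the leader is the collector of at least $\sigma$ nodes, which bounds their number. Also, a non-collector handles the records of at most $\sigma-1$ nodes, that is, at most $(\sigma-1)N$ records. By Proposition~\ref{p:pipe} and (\ref{e:par}), all records reach their collectors within $M+M\beta$ steps. The last assertion holds because in-degrees are less than $n$.
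\end{proof}

\begin{prop}\label{p:safe}
In every phase, whether or not $N\ge n$, the outcome \emph{complete} implies $R=K=\mathcal V$. The outcome \emph{exit} $(u,p)$ implies that $u\in R$ and that port $p$ of $u$ leads outside $K$.
\end{prop}

\begin{proof}
The second assertion follows from the definition of a probe. For the first, we use the following invariant: if $u\in F$ and $p\le\delta_u$, then port $p$ of $u$ leads into $R$ or has its record in $H$. When $u$ enters $F$, we have $a_u=\delta_u$. No record is counted twice, so the records of all these ports are stored in $Z$. Those with head outside $R$ are then put into $H$. The invariant persists because $R$ and $H$ only grow.

Suppose that $R\subseteq F$ in line~4. By the invariant and line~3, the first $\delta_u$ ports of each $u\in R$ lead into $R$. Their heads are distinct and differ from $u$, so $\delta_u\le|R|-1<M$. Hence $\delta_u=\mathcal D_u^+$. No edge leaves $R$, and strong connectivity gives $R=\mathcal V$.
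\end{proof}

\begin{prop}\label{p:time}
There is an absolute constant $C$ such that, if $N\ge n$, every leader reaches an outcome within $CM(1+\beta)$ steps of Part~4.
\end{prop}

\begin{proof}
Let the search run without a deadline. Consider a stage that ends without an outcome, and the node $u$ chosen in line~5.

If $a_u=\delta_u$, then $\ell_u>\sigma$, because $u$ was not resolved in line~2. So more than $\sigma$ out-neighbors of $u$ were outside $R$ at the start of the stage, and all of them are in $R$ at its end. This happens in at most $M/\sigma$ stages.

If $a_u<\delta_u$, the probe returns a head $v\in K$. By Proposition~\ref{p:setup}, the record $(u,p,v)$ is stored at the collector of $v$. It was not fetched, so this collector is not in $Z$. At the end of the stage $v$ is in $R$, and so is its collector. Thus a new collector has entered $R$, which also happens in at most $M/\sigma$ stages.

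There are therefore at most $1+2M/\sigma$ stages. Each costs $O(M)$ steps, plus $1/b$ times the number of list entries sent in lines~1 and~2 and records fetched in line~2. Rounding up to whole messages is covered by the $O(M)$ term, since $|Z|\le M$.

The sets $U$ of different stages are disjoint. So over the whole search, each of the at most $1+M/\sigma$ collectors is sent at most $3M$ entries in lines~1 and~2, and at most $\sigma M$ records are fetched in line~2. The total time is
\[
O\big(M+M^2/\sigma+\sigma M/b\big).
\]
Since $M\le N$, we have $\sigma M/b\le M+(\sigma-1)N/b$. By (\ref{e:par}), the total is $O(M(1+\beta))$.
\end{proof}

\begin{theorem}\label{t:main}
Consider a static, strongly connected digraph of $n$ synchronous nodes with distinct, polynomially bounded identifiers and integer initial values. Under the algorithm of this section, all nodes halt in the same step, with $y_u^s=S$ and $z_u^s=n$, after
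\[
O\big(n+n^{3/2}/\sqrt b\,\big)
\]
steps. In each step a node sends at most one message, of $O(b\log(nY))$ bits, to one out-neighbor. Each node stores $O(n^2)$ records.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:safe}, if any node halts, then all nodes halt at the end of the same phase with the pair $(S,n)$. We show that this happens in any epoch $N\ge n$ that is reached.

Suppose not. We claim that after phase $(N,M)$ every cluster has more than $M$ nodes. At the start of the phase every cluster has more than $M/2$ nodes, trivially for $M=2$ and by induction otherwise. By Propositions~\ref{p:setup} and~\ref{p:time}, each small cluster $K$ finds an exit $(u,p)$, whose head $v$ lies outside $K$. Under the new selected ports, a node of $K$ follows its old route until it meets the out-tree path from $r$ to $u$. This happens at $r$ at the latest. It then follows that path to $u$ and continues to $v$. So $K$ and $v$ lie in one new cluster. A cluster that is not small keeps its selected edges, and so also lies in one new cluster.

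Hence each new cluster is a union of old ones. It contains either an old cluster with more than $M$ nodes, or at least two old clusters. This proves the claim. For $M=N$, the claim contradicts $N\ge n$.

Phase $(N,M)$ lasts $O(M(1+\sqrt{N/b}))$ steps. Summing over the phases and then over the epochs, epoch $N$ ends by step
\begin{equation}\label{e:time}
T(N)=O\big(N+N^{3/2}/\sqrt b\,\big).
\end{equation}
The first epoch with $N\ge n$ has $N<2n$, which gives the time bound. Up to that epoch, all identifiers, ports, counts and step numbers are polynomial in $n$, and sums of values are at most $nY$ in absolute value. A node stores $O(m)$ edge records and $O(n)$ other records.
\end{proof}

\begin{remark}
On a directed cycle, no output can depend on all values before step $n-1$. So Theorem~\ref{t:main} is optimal up to a constant factor for $b\ge n$. If message length is unrestricted, the nodes achieve $O(n)$ steps without knowing $n$ by taking $b=N$ in epoch $N$.
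\end{remark}

\begin{remark}
Adaptive choice of ports is essential. Suppose that the port available to a node in step $k$ is fixed by $k$, its identifier and its out-degree, as when broadcast rounds are simulated port by port. Let $n=2d$, and take nodes $w_1,\dots,w_d$ and $s_1,\dots,s_d$. Each $s_p$ has a single edge, to $w_1$. Port $p$ of $w_i$ leads to $s_p$, except that for $i<d$ one port $\pi_i$ leads to $w_{i+1}$. For $i=1,2,\dots$, choose $\pi_i$ among the ports not scheduled at $w_i$ in the $d-1$ steps starting at step $(i-1)(d-1)$. By induction, the value of $w_1$ does not affect what $w_{i+1}$ receives before step $i(d-1)$. Such an algorithm therefore needs at least $(d-1)^2=\Omega(n^2)$ steps, whatever its message length.
\end{remark}

\section{RANDOMIZED QUANTIZED AVERAGING ALGORITHM}

Now let the nodes be anonymous, with independent random bits. They run the preceding algorithm with three changes.
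\begin{enumerate}
\item At the start of epoch $N$, each node draws a new identifier uniformly from $\{1,\dots,N^4\}$.
\item A node that obtains a final pair stores it as $(y^s,z^s)$. Instead of halting, it waits for the next epoch.
\item A node that meets an ambiguous or impossible instruction, or a count $a_u$ or $\ell_u$ above $M$, is silent until the next epoch. This can happen only if identifiers coincide.
\end{enumerate}
Since all durations are fixed, the epochs stay aligned in every execution.

\begin{theorem}\label{t:rand}
On every static, strongly connected digraph of synchronous anonymous nodes, with probability one all nodes eventually hold $(y^s,z^s)=(S,n)$ forever. The convergence time is $O(n+n^{3/2}/\sqrt b)$, both in expectation and with probability at least $1-n^{-2}$. The algorithm does not terminate, and a message sent in step $k$ has $O(b\log(nY(k+1)))$ bits.
\end{theorem}

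\begin{proof}
Let $N_0$ be the first epoch with $N_0\ge n$. Call an epoch $N\ge N_0$ \emph{bad} if two of its identifiers coincide. This has probability at most $n^2/(2N^4)$. In any other epoch $N\ge N_0$, the proof of Theorem~\ref{t:main} shows that every node obtains $(S,n)$ and no other final pair.

The probabilities of the bad epochs sum to less than $n^{-2}$. So with probability at least $1-n^{-2}$ no epoch is bad, and the convergence time is at most $T(N_0)$. By the Borel--Cantelli lemma, almost surely only finitely many epochs are bad. If the last one is $N$, the convergence time is at most $T(2N)$. By (\ref{e:time}), its expectation is at most
\[
T(N_0)+\sum_{N\ge N_0}\frac{n^2}{2N^4}\,T(2N)=T(N_0)+O(1),
\]
where $N$ ranges over powers of two. Finally, the epoch containing step $k$ has $N=O(k+1)$, and every integer sent in it is polynomially bounded in $N$, $n$ and $Y$.
\end{proof}

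\section{LOWER BOUND FOR DETERMINISTIC ANONYMOUS ALGORITHMS}

Fix a deterministic anonymous unicast algorithm. The transmissions and outputs of a node may be arbitrary functions of $n$, its initial value, its out-degree, and the sequence of multisets it has received. This class contains Algorithm~2 of \cite{RH}.

Let $L\ge40$ be a multiple of $10$, and put
\[
d=L^2+1,\qquad n=5L^2+1,\qquad k^*=L^3/20 .
\]
Partition $\{1,\dots,d\}$ into \emph{blocks} $Q_1,\dots,Q_L$ of size $L$ and $Q_0=\{d\}$.

A \emph{segment} is a path $w_1,\dots,w_{2L}$ of nodes of out-degree $d$, in which port $\pi_i$ of $w_i$ leads to $w_{i+1}$. We call $w_1$ its \emph{entrance} and $w_{2L}$ its \emph{gate}. The network has \emph{main} segments $A_0,\dots,A_L$ and \emph{spare} segments $B_1,\dots,B_{L-1}$, all with the same ports $\pi_i$. It also has nodes $s_1,\dots,s_d$, each with a single edge to the entrance of $A_0$. That entrance has initial value $x\in\{0,1\}$, and all other values are $0$.

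An \emph{arrangement} is a sequence $(p_1,\dots,p_L)$ containing one port from each of $Q_1,\dots,Q_L$, in any order. Given an arrangement, each remaining port $p$ of a segment node leads to $s_p$, except for the following \emph{diverted} ports of gates.
\begin{itemize}
\item Port $p_a$ of the gate of $A_{a-1}$ leads to the entrance of $A_a$.
\item At the gate of $B_j$, the $j$th of the other $L-1$ ports in the block of $p_a$ leads to the entrance of $A_a$, for every $a$.
\item Port $d$ of the gates of $A_L,B_1,\dots,B_{L-2}$ leads to the entrances of $B_1,\dots,B_{L-1}$, respectively.
\end{itemize}
This digraph has $n$ nodes, has no parallel edges or self-edges, and is strongly connected. Assign to $A_a$, for $a\ge1$, the block of $p_a$, and to each spare segment the block $Q_0$. The entrance of each of these segments has exactly one incoming edge for each port of its block. So while all gates act alike, it cannot tell which of these edges comes from the preceding main segment.

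A \emph{stream} $\gamma$ specifies, for each step, either silence or a port and a message. For a set $Q$ of ports, the input $\gamma|Q$ delivers the message of $\gamma$ in those steps in which its port lies in $Q$, and nothing otherwise. We first choose the $\pi_i$ so that segments transmit information slowly.

\begin{prop}\label{p:delay}
There are ports $\pi_1,\dots,\pi_{2L-1}$, a stream $\gamma$ and an output $\theta$ with the following property. For every block $Q$, if a segment with zero initial values is run in isolation with input $\gamma|Q$ at its entrance, then its gate transmits according to $\gamma$ in steps $0,\dots,k^*$ and has output $\theta$ at step $k^*$.
\end{prop}

\begin{proof}
Choose the $\pi_i$ independently and uniformly. Consider first the path $w_1,\dots,w_L$. Compare a run with no input to a run with a fixed input at $w_1$. Put $\tau_1=0$, and let $\tau_{i+1}$ be the first step $k\ge\tau_i$ in which $w_i$ uses port $\pi_i$ in either run, or $\infty$ if there is none. By induction, $w_i$ has the same receptions in both runs before step $\tau_i$.

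Both runs of $w_i$, and the time $\tau_i$, are determined by $\pi_1,\dots,\pi_{i-1}$. In the $L^2/4$ steps starting at $\tau_i$, the two runs of $w_i$ use fewer than $d/2$ ports. So $\tau_{i+1}\ge\tau_i+L^2/4$ with conditional probability at least $1/2$. The number of indices $i<L$ for which this holds dominates a binomial variable with parameters $L-1$ and $1/2$. By Hoeffding's inequality, except with probability $e^{-(L-1)/8}$,
\[
\tau_L\ge\frac{L-1}{4}\cdot\frac{L^2}{4}\ge k^* .
\]
In that case the input has no effect on the transmissions and outputs of $w_L$ up to step $k^*$. The same argument applies to the path $w_{L+1},\dots,w_{2L}$.

Let $\alpha$ be what $w_L$ sends through $\pi_L$ when $w_1$ has no input. Let $\gamma$ be the stream of the gate, and $\theta$ its output at step $k^*$, when $w_{L+1}$ has no input. Then $\alpha$ depends only on $\pi_1,\dots,\pi_L$, while $\gamma$ depends only on $\pi_{L+1},\dots,\pi_{2L-1}$. We may therefore apply the estimate to the first half with each of the $L+1$ inputs $\gamma|Q$, and to the second half with input $\alpha$. Since $(L+2)e^{-(L-1)/8}<1$, some choice of ports succeeds in all these cases. For that choice, up to step $k^*$, the first half produces $\alpha$ from each $\gamma|Q$, and the second half produces $\gamma$ and $\theta$ from $\alpha$.
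\end{proof}

\begin{theorem}\label{t:low}
Let $n=5L^2+1$, where $L\ge40$ is a multiple of $10$. Every deterministic anonymous unicast algorithm has convergence time greater than $L^3/20=\Omega(n^{3/2})$ on some strongly connected digraph with $n$ nodes, for some port numbering and initial values in $\{0,1\}$. This holds even if $n$ is known and messages and memory are unbounded.
\end{theorem}

\begin{proof}
Take the ports $\pi_i$, $\gamma$ and $\theta$ from Proposition~\ref{p:delay}, and fix $x\in\{0,1\}$ with $x/n\ne\theta$. A segment with block $Q$ is \emph{undisturbed before $t$} if its entrance receives exactly $\gamma|Q$ in all steps $k<t$. For $t\le k^*$, it then acts as the isolated segment up to step $t$, and its gate follows $\gamma$.

Put $t_a=aL^2/10$. For $a=1,\dots,L/2$, we choose $p_a$ so that the following holds: for every arrangement beginning with $p_1,\dots,p_a$, the segments $A_a,\dots,A_L$ and all spare segments are undisturbed before $t_a$. This suffices. Indeed $t_{L/2}=k^*$, so the gate of $A_L$ has output $\theta\ne x/n=q$ at step $k^*$.

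Suppose that $p_1,\dots,p_{a-1}$ have been chosen. The \emph{rear} consists of $A_a,\dots,A_L$ and the spare segments, and the \emph{front} consists of all other nodes. Let $g$ be the gate of $A_{a-1}$. By induction, for every completion of the arrangement, the rear is undisturbed before $t_{a-1}$ and $g$ follows $\gamma$ before $t_{a-1}$. For $a=1$ this is vacuous.

Among $g$ and the rear gates, let $c(p)$ be the number whose port $p$ leads to $s_p$. Port $d$ is diverted at $L-1$ of these gates, the ports $p_1,\dots,p_{a-1}$ at none, and every other port at exactly one. So $c(p)$ is positive and does not depend on the completion.

Define a \emph{reference run} of the front for steps $k<t_a$. Front nodes other than $g$ transmit along their actual edges, all of which stay in the front. The remaining deliveries are as follows.
\begin{itemize}
\item The nodes $s_p$ receive what the non-gate nodes of isolated segments send to them. We use one isolated segment for each of the $L-a+1$ unused blocks among $Q_1,\dots,Q_L$, and $L-1$ isolated segments for $Q_0$.
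\item For $1\le i<a$, the entrance of $A_i$ also receives $\gamma|(Q\setminus\{p_i\})$, where $Q$ is its block.
\item If $k<t_{a-1}$ and $\gamma$ uses port $p$, then $s_p$ receives $c(p)$ copies of its message. The transmission of $g$ is ignored.
\item If $k\ge t_{a-1}$, the number of copies is $c(p)-1$ instead. In addition, whatever $g$ sends through a port $p'$ is delivered to $s_{p'}$.
\end{itemize}
This run does not depend on $p_a,\dots,p_L$. In the steps $t_{a-1}\le k<t_a$, the stream $\gamma$ and the reference run of $g$ together use at most $L^2/5$ ports. The unused blocks contain $(L-a+1)L>L^2/2$ ports. Choose $p_a$ in an unused block so that neither uses it in these steps.

Fix any completion. We show by induction on $k\le t_a$ that, before step $k$, the rear is undisturbed and the front has the receptions of the reference run. Assume this for some $k<t_a$. Then in step $k$ the rear segments act as isolated ones, and the front nodes transmit as in the reference run.

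If $k<t_{a-1}$, then $g$ also follows $\gamma$. So the front receives what the reference run prescribes, and we already know that the rear stays undisturbed.

If $k\ge t_{a-1}$, neither $g$ nor $\gamma$ uses $p_a$, which is the only diverted port of $g$. So the message of $g$, if any, goes to the corresponding node $s_{p'}$. When $\gamma$ uses $p$, exactly $c(p)-1$ rear gates send its message to $s_p$. The front again receives what is prescribed. Every edge into a rear entrance comes from a rear gate, except for port $p_a$ of $g$, on which $g$ and $\gamma$ are both silent. So each rear entrance receives $\gamma|Q$ for its block $Q$. This completes both inductions.
\end{proof}

\begin{remark}
If $b\to\infty$ with $n$, the bounds of Theorems~\ref{t:main} and~\ref{t:rand} are $o(n^{3/2})$. By Theorem~\ref{t:low}, no algorithm can then attain them without identifiers or random bits.
\end{remark}

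\section{CONCLUSIONS}

We have shown that exact quantized average consensus on an unknown, static, strongly connected digraph can be reached in $O(n^{3/2})$ synchronous unicast steps with short messages, and in the optimal $O(n)$ steps with long ones. These bounds hold deterministically with identifiers, and in expectation for anonymous nodes with random bits. Deterministic anonymous algorithms need $\Omega(n^{3/2})$ steps, and round-robin mass summation can need exponentially many.

It remains open whether $n^{3/2}$ is optimal for short messages when identifiers are available, and whether a deterministic anonymous algorithm can be subquadratic. It would also be useful to reduce the memory of the collectors.

\end{document}
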